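# Finite systems of inference rules and the number of independency models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volf and Studený record a semi-graphoid over $n$ variables in $\binom n2 2^{n-2}$ bits. We ask how far further inference rules can shorten such a record. The rules may be disjunctive, but they use no auxiliary variables. For every finite system of rules valid for strictly positive discrete distributions, the closed models need at least $(1/8-o(1))\,n2^n\log_2 n$ bits, whereas the models induced by discrete distributions need only $O(2^n)$. The bound is sharp within a factor of two, because the number of graphoids is shown to be $\big((1+o(1))\,n/(2e^2\ln n)\big)^{n2^{n-2}}$. For rules valid for regular Gaussian vector variables the same lower bound holds, and its constant is exact. The main tool is the following result: in either class of distributions, an irredundant implication with $m$ elementary antecedents and an elementary consequent involves at most $m+1$ variables, apart from a common conditioning set.

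*Keywords:* Conditional independence; Independency models; Graphoids; Inference rules; Finite axiomatization; Asymptotic enumeration

## 1. Introduction

Conditional independence structures are usually described by graphs or by inference rules. Volf and Studený [18] used both in their catalog of chain graph models. A chain graph over $n$ vertices can be stored in $n(n-1)$ bits. A general semi-graphoid can be reconstructed from its elementary triplets, and their Lemma 4.2 puts the length of this record at $\binom n2 2^{n-2}$ bits. Every additional valid rule excludes some models and so permits a shorter record. This paper examines how much can be gained in that way.

The semi-graphoid and graphoid rules go back to Dawid [6] and to Pearl and Paz (see Ref. [12]). Studený showed that the semi-graphoid rules account for all implications with two antecedents that are valid for discrete distributions [15], but that no finite system of rules is complete [14]. Šimeček [13] and Sullivant [17] obtained Gaussian counterparts of the latter result. These theorems exhibit, for each finite system, some closed model which no distribution induces. They leave open whether a good finite system might capture the probabilistic models approximately.

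The closest quantitative work is that of Boege and Kahle [5]. They studied one particular system, the gaussoid axioms, and placed the logarithm of the number of its models between the orders $n2^n$ and $n^22^n$.

Our main result applies to every finite system of rules without auxiliary variables. If the rules are valid for strictly positive discrete distributions, then the closed models require at least $(1/8-o(1))\,n2^n\log_2n$ bits. The constant does not depend on the system. Graphoids require $(1/4+o(1))\,n2^n\log_2 n$ bits, and the models induced by discrete distributions require at most $6\cdot2^n$. Thus finitely many valid rules can at best halve the record of a graphoid, while the truth is smaller by a factor of order $n\log n$. For Gaussian vector variables, no finite system improves the leading term achieved by the compositional graphoid rules.

Section 2 fixes the terminology. Section 3 constructs distributions and shows that short valid rules cannot exclude a *sparse* set of elementary triplets. Section 4 counts sparse sets, graphoids and induced models, and derives the main results. Section 5 states what remains open.

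## 2. Basic concepts

### 2.1. Independency models and distributions

Let $V$ be a set of $n$ variables. Juxtaposition denotes union, $\log$ is the binary logarithm and $\ln$ the natural one. Let $\mathscr T(V)$ be the set of triplets $\langle X,Y|Z\rangle$ of disjoint subsets of $V$ with $X,Y\ne\emptyset$. A *model* over $V$ is a subset of $\mathscr T(V)$.

A model is a *semi-graphoid* if it is symmetric in the first two components and satisfies
$$\langle X,Y|WZ\rangle\ \&\ \langle X,W|Z\rangle\iff\langle X,YW|Z\rangle .$$
The implication from left to right is called *contraction*. A semi-graphoid is a *graphoid* if it satisfies *intersection*,
$$\langle X,Y|WZ\rangle\ \&\ \langle X,W|YZ\rangle\implies\langle X,YW|Z\rangle .$$
It is *compositional* if it satisfies *composition*,
$$\langle X,Y|Z\rangle\ \&\ \langle X,W|Z\rangle\implies\langle X,YW|Z\rangle .$$
A semi-graphoid is determined by its *elementary* triplets, those with $|X|=|Y|=1$ [18, Lemma 2.7].

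Two classes of distributions of $(\xi_i)_{i\in V}$ will be used.

- A distribution is *positive* if each $\xi_i$ ranges over a finite set and every joint configuration has positive probability.
- It is *Gaussian* if each $\xi_i$ is a real vector of some finite dimension and the joint distribution is normal with a non-singular covariance matrix.

The model *induced* by a distribution consists of its valid conditional independence statements. Positive distributions induce graphoids, and Gaussian distributions induce compositional graphoids.

Given two distributions over $V$, take independent realizations $\xi,\xi'$ and form the variables $(\xi_i,\xi_i')$. This *product* induces the intersection of the two models (see Ref. [4, Lemma 2.5]), since conditional mutual information is additive. Both classes are closed under products.

### 2.2. Squares

Following Ref. [5], we regard the symmetric pair $\langle i,j|K\rangle$, $\langle j,i|K\rangle$ as a two-dimensional face of the cube $\{0,1\}^V$. We call it a *square* with *directions* $i,j$ and denote it by $(ij|K)$. A square $x$ is also a word $(x_l)_{l\in V}$, with $*$ at its directions, $1$ on $K$ and $0$ elsewhere.

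The edge of the cube from $S$ to $Si$, where $i\notin S$, is denoted by $(i|S)$. The square $(ij|K)$ has the *lower edges* $(i|K),(j|K)$ and the *upper edges* $(i|Kj),(j|Ki)$. The numbers of squares and of edges are
$$N=n(n-1)2^{n-3},\qquad E=n2^{n-1}.$$

For a non-empty set $F$ of squares, $\dim F$ is the dimension of the least face containing them. It counts the variables at which some word of $F$ has a star or two words of $F$ differ. The model consisting of the elementary triplets in $F$ and of nothing else is denoted by $[F]$.

**Lemma 2.1.** *Suppose that no upper edge of a square of $F$ is a lower edge of a square of $F$. Then $[F]$ is a semi-graphoid. If, moreover, no two squares of $F$ share an upper edge, it is a graphoid. If no two squares of $F$ share any edge, it is a compositional graphoid.*

**Proof.** The model is symmetric and contains no triplet $\langle X,YW|Z\rangle$ with $Y,W\neq\emptyset$. Two elementary premises of contraction share an edge which is lower in one and upper in the other. Those of intersection share an upper edge, and those of composition share a lower edge. So the respective implications hold vacuously. □

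In particular, every set of squares $(ij|K)$ with $|K|$ even gives a semi-graphoid. For $n\ge3$, semi-graphoids therefore need at least $N/2$ of the $N$ bits allotted to them in Ref. [18].

### 2.3. Inference rules

Let $\mathscr M$ be a model over $V$, and let $A_1,\dots,A_k\subseteq V$ be disjoint. Put $A_I=\bigcup_{a\in I}A_a$. The corresponding *factor* of $\mathscr M$ is a model over the *letters* $1,\dots,k$. It contains $\langle I,J|L\rangle$ iff $\langle A_I,A_J|A_L\rangle\in\mathscr M$ or one of $A_I,A_J$ is empty.

A *rule with $k$ letters* is a statement of the form

> if $t_1,\dots,t_a$ all belong to the model, then at least one of $s_1,\dots,s_b$ does,

where the $t$'s and $s$'s are triplets over $\{1,\dots,k\}$. A model is *closed* under the rule if all its factors with $k$ letters obey it. The rule is *valid* for a class of distributions if it is obeyed by every model over $\{1,\dots,k\}$ induced in that class.

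The properties in Section 2.1 are expressed by rules with four letters. A forbidden minor in the sense of Matúš [11] is also a rule, with one extra letter for the conditioning set. Every rule valid for all discrete distributions is valid for the positive ones.

For a system $\mathscr R$ of rules, let $b_n(\mathscr R)$ be the binary logarithm of the number of semi-graphoids over $n$ variables closed under $\mathscr R$. Up to rounding, this is the number of bits needed to record such a model.

## 3. Representation of sparse sets of squares

Throughout this section one of the two classes, positive or Gaussian, is fixed, and all distributions belong to it. A set $F$ of squares *implies* a square $y$ if $y$ holds in every distribution in which all squares of $F$ hold.

### 3.1. Adding a variable

A square $x$ is *visible* in $Z\subseteq V$ if both its directions lie in $Z$. The restriction $x_Z$ of its word is then a square over $Z$.

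**Lemma 3.1.** *Let $P$ be a distribution over $Z$, let $l\notin Z$ and $b\in\{0,1\}$. There is a distribution $P'$ over $Zl$ such that, for every square $x$ over $Zl$ visible in $Z$:*

1. *if $x_l=b$, then $x$ holds in $P'$ iff $x_Z$ holds in $P$;*
2. *if $x_l\ne b$, then $x$ holds in $P'$.*

**Proof.** Let $b=0$. It suffices that $\xi_Z$ has the distribution $P$ and that the $\xi_i$, $i\in Z$, are mutually independent given $\xi_l$.

In the positive case, let $C_\eta$ be the stochastic matrix on configurations over $Z$ which independently replaces each coordinate, with probability $\eta$, by a uniform value. It tends to the identity as $\eta\to0$. Hence $Q=PC_\eta^{-1}$ is a strictly positive probability vector for small $\eta>0$. Draw $\xi_l$ from $Q$ and obtain $\xi_Z$ from $\xi_l$ through $C_\eta$. The joint distribution is positive.

In the Gaussian case, we may suppose that $P$ is centred, with covariance $\Sigma$. For small $\eta>0$ let $\xi_l$ have covariance $\Sigma-\eta I$. Obtain $\xi_Z$ by adding to $\xi_l$ independent noise with covariance $\eta I$.

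Let $b=1$. Draw $\zeta$ from $P$, draw $\xi_l$ independently, and put $\xi_Z=\zeta+\xi_l$. In the positive case, identify the range of each $\zeta_i$ with a cyclic group and take $\xi_l$ uniform on the product of these groups. In the Gaussian case, give $\xi_l$ the covariance $cI-\Sigma$ with $c$ large. In both cases the joint distribution belongs to the class and the $\xi_i$, $i\in Z$, are mutually independent. Given $\xi_l$, their distribution is a translate of $P$, which induces the same model as $P$. □

A single new variable can thus make a square hold while another square keeps failing, provided that their words differ at that variable. The difficulty is that the new variable may be a direction of further squares. The next lemma shows that one private variable for each square overcomes this.

**Lemma 3.2.** *Let $P_0$ be a distribution over $Z_0\subseteq V$. Let a square $y$ and all squares of a set $F_0$ be visible in $Z_0$. Suppose that the restriction of $y$ fails in $P_0$ and that the restrictions of the squares of $F_0$ hold. Let $F_1$ be a set of squares with an injective map $l:F_1\to V\setminus Z_0$ such that each $x\in F_1$ differs from $y$ at $l(x)$. Then there is a distribution over $V$ in which $F_0\cup F_1$ holds and $y$ fails.*

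**Proof.** We enlarge a pair $(Z,P)$, starting from $(Z_0,P_0)$, and maintain two conditions:

- $y_Z$ fails in $P$;
- if $x\in F_0$, or if $x\in F_1$ and $l(x)\in Z$, then $x$ is visible in $Z$ and $x_Z$ holds in $P$.

Suppose that some $x\in F_1$ is visible in $Z$ and that $x_Z$ fails. By the second condition, $l=l(x)$ lies outside $Z$. So $l$ is a direction of neither $x$ nor $y$, and $x_l,y_l$ are different bits. Apply Lemma 3.1 with $b=y_l$.

The restriction of $y$ still fails, and the restriction of $x$ now holds. Every square which was visible and held before still holds. Since $l$ is assigned to $x$ only, both conditions are preserved.

The procedure stops with a pair $(Z,P)$ in which all visible squares of $F_0\cup F_1$ hold. Add each variable of $V\setminus Z$ independently of all the others. This does not affect the visible squares. Every other square has a direction which is independent of everything else, and therefore holds. □

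**Theorem 3.3.** *Suppose that $F$ implies a square $y\notin F$ and that no proper subset of $F$ does. Then $|F|\ge2$ and*
$$\dim(F\cup\{y\})\le |F|+1 .$$

**Proof.** For $x\in F$, let $W(x)$ be the set of variables, other than the directions of $y$, at which $x$ and $y$ differ. It is non-empty because $x\neq y$. Put $W(F')=\bigcup_{x\in F'}W(x)$, so that
$$\dim(F'\cup\{y\})=|W(F')|+2 .$$
Call $F'\subseteq F$ *deficient* if $|W(F')|<|F'|$. A deficient set has at least two elements. It suffices to show that $F$ is deficient.

If no subset is deficient, Hall's theorem gives distinct representatives $l(x)\in W(x)$. Apply Lemma 3.2 with $F_0=\emptyset$ and $F_1=F$, taking for $P_0$ a dependent distribution over the two directions of $y$. It shows that $F$ does not imply $y$, a contradiction.

So let $F_0$ be a maximal deficient subset, and suppose that $F_0\ne F$. By minimality of $F$, there is a distribution in which $F_0$ holds and $y$ fails. Let $Z_0$ consist of $W(F_0)$ and the directions of $y$. Outside $Z_0$, all words of $F_0\cup\{y\}$ have the same bits. Marginalize out the variables where this bit is $0$, and condition on a value of the others at which $y$ fails. The result is a distribution $P_0$ as required in Lemma 3.2.

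For non-empty $F'\subseteq F\setminus F_0$, maximality of $F_0$ gives
$$|W(F_0\cup F')|\ge|F_0|+|F'|>|W(F_0)|+|F'| .$$
Hence the sets $W(x)\setminus Z_0$, $x\in F\setminus F_0$, satisfy Hall's condition. Lemma 3.2 again shows that $F$ does not imply $y$. Thus $F_0=F$. □

Theorem 3.3 is an analogue of Tarsi's lemma, according to which a minimal unsatisfiable formula has more clauses than variables. The use of a maximal deficient set comes from the proof of that lemma, see Ref. [1].

### 3.2. Sparse sets

**Definition 3.1.** Let $k\ge3$. A set $F$ of squares is *$k$-sparse* if $\dim F'\ge|F'|+2$ for every $F'\subseteq F$ with $2\le|F'|<k$.

Two squares of a $k$-sparse set never lie in a common three-dimensional face. In particular, they share no edge.

**Example.** Studený's cyclic rule [14] derives $(02|1)$ from $(01|2),(02|3),\dots,(0m|1)$, where $m\ge3$. These $m$ squares have dimension $m+1$. Any $m'$ of them, with $2\le m'<m$, have dimension at least $m'+2$. So the set is $m$-sparse but not $(m+1)$-sparse. By Theorem 3.3 no antecedent is redundant, and so the bound of that theorem is attained.

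**Theorem 3.4.** *If $F$ is $k$-sparse, then every factor of $[F]$ with at most $k$ letters is induced by a distribution. In particular, $[F]$ is a compositional graphoid closed under all valid rules with at most $k$ letters.*

**Proof.** Consider the factor given by $A_1,\dots,A_r$, where $r\le k$. A letter with an empty set can be represented by a variable independent of all others. We may therefore suppose that the sets are non-empty.

Let $S$ be the set of letters $a$ with $|A_a|=1$. As $[F]$ contains only elementary triplets, the factor equals $[G]$ for a set $G$ of squares with directions in $S$. Substituting the sets for the letters maps $G$ injectively into $F$, and it maps squares sharing an edge to squares sharing an edge. Hence $[G]$ is a semi-graphoid by Lemma 2.1.

It is enough to find, for each square $y\notin G$ over the letters, a distribution in which $G$ holds and $y$ fails. The product of these distributions then induces a semi-graphoid whose set of squares is $G$, and this must be $[G]$. (If there is no such $y$, take independent variables.)

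Suppose first that a direction of $y$ is outside $S$. Make the two directions of $y$ dependent, and make every other variable independent of all the rest. Only squares with the same directions as $y$ fail, and none of them is in $G$.

Now suppose that $y$ is visible in $S$. Let $G_0$ consist of the squares of $G$ which agree with $y$ outside $S$. Restriction to $S$ and substitution both preserve the dimensions of subsets of $G_0$. Thus the restrictions of the squares of $G_0$ form a $k$-sparse set in a cube of dimension at most $k$.

This set has fewer than $k-1$ elements, since $k-1$ of them would have dimension at least $k+1$. So each of its subsets $F'$ with $|F'|\geq2$ satisfies $\dim F'\ge|F'|+2$. The set does not contain $y_S$, and by Theorem 3.3 it does not imply $y_S$.

Take a distribution over $S$ witnessing this. Add the letters $l\notin S$ one at a time by Lemma 3.1, with $b=y_l$. The square $y$ keeps failing and the squares of $G_0$ keep holding. A square of $G\setminus G_0$ holds from the moment when a letter at which it differs from $y$ is added. □

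## 4. Numbers of independency models

### 4.1. The number of sparse sets

An *obstruction* is an inclusion-minimal set $F$ of squares with $|F|\ge2$ and $\dim F\le|F|+1$. A set is $k$-sparse iff it contains no obstruction of size less than $k$.

**Lemma 4.1.** *Let $2\le m<k\le n$. A square lies in at most $(6\cdot2^kn)^{m-1}$ obstructions of size $m$.*

**Proof.** Choose a face of dimension $m+1$ containing the given square, and then $m-1$ further squares in that face. By the inequality $\binom ab\le(ea/b)^b$, the number of choices is at most
$$\binom n{m-1}\binom{m(m+1)2^{m-2}}{m-1}\le\left(\frac{e^2n\,m(m+1)2^{m-2}}{(m-1)^2}\right)^{m-1}.$$
Now use $m(m+1)\le6(m-1)^2$, $m-2\le k-3$ and $e^2<8$. □

A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 4.2.** *Let $R$ be a $p$-random subset of some set of squares. Suppose that the largest $k$-sparse subset of $R$ has expected size at least $\mu\ge1$. Then there are at least $p^{1-\mu}/N$ different $k$-sparse sets.*

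**Proof.** The size in question is at most $N$, so it exceeds $\mu-1$ with probability at least $1/N$. In that event $R$ contains a $k$-sparse set of size $\lfloor\mu\rfloor$. A fixed set of this size lies in $R$ with probability at most $p^{\mu-1}$. Apply the union bound. □

Let $s_k(n)$ denote the number of $k$-sparse sets over $n$ variables.

**Lemma 4.3.** *For all sufficiently large $n$ and all $3\le k\le n/2$,*
$$\log s_k(n)\ge 2^{-k-8}\,n2^n\log n .$$

**Proof.** Let $R$ be a $p$-random set of squares, with $p=1/(24\cdot2^kn)$. By Lemma 4.1, the expected number of obstructions of size less than $k$ in $R$ is at most
$$\sum_{m\ge2}\frac{Np}{m}\,4^{1-m}\le \frac{Np}6 .$$
Deleting one square from each of them leaves a $k$-sparse set. So Lemma 4.2 applies with $\mu=5Np/6=5(n-1)2^{n-k}/1152$. The claim follows from $5/1152>2^{-8}$, $\log(1/p)\ge\log n$ and $\log N=O(n)$. □

This already gives the right order of magnitude for fixed $k$. To obtain a constant independent of $k$, we use a theorem of Delcourt and Postle [7]. The statement below is a special case of their colouring theorem for hypergraphs with small codegrees, applied to a largest colour class. It puts no restriction on the number of vertices. Our use of it parallels the construction of partial Steiner systems of high girth in Refs. [7,8].

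**Theorem 4.4 (Delcourt and Postle).** *For all integers $r,g\ge2$ and all $C,\delta>0$, the following holds for sufficiently large $\Delta$. Let $\mathscr G$ be an $r$-uniform hypergraph of maximum degree at most $\Delta$, in which two hyperedges share at most one vertex. Let $\mathscr H$ be a family of matchings of $\mathscr G$, of sizes between $3$ and $g$. Suppose that two members of $\mathscr H$ share at most one hyperedge, and that each hyperedge lies in at most $C\Delta^{m-1}$ members of size $m$, for every $m$. Then $\mathscr G$ has a matching which contains no member of $\mathscr H$ and has size at least $|\mathscr G|/((1+\delta)\Delta)$, where $|\mathscr G|$ is the number of hyperedges.*

**Lemma 4.5.** *For fixed $k\ge3$, one has $\log s_k(n)\ge(1/8-o(1))\,n2^n\log n$.*

**Proof.** Let $\Omega$ be the set of squares $(ij|K)$ such that $|K|$ is even and differs from $n/2$ by at most $n^{2/3}$. Then $|\Omega|=(1/2-o(1))N$. An edge $(i|S)$ lies in either $|S|$ or $n-1-|S|$ squares with $|K|$ even. Hence every edge lies in at most $(1/2+o(1))n$ squares of $\Omega$.

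Two squares of $\Omega$ in a common three-dimensional face cannot be opposite, by parity, so they share an edge. Therefore a set of edge-disjoint squares of $\Omega$ contains no obstruction of size two. The squares of any larger obstruction are edge-disjoint, by minimality.

Fix $\delta\in(0,1)$. We choose a large constant $C=C(k,\delta)$, then a large constant $\Delta$, and finally let $n\to\infty$. Put $D=\Delta/(1+\delta)$, and let $R$ be a $p$-random subset of $\Omega$ with $p=2D/n$. Call $x\in R$ *bad* in any of the following cases, where only obstructions of size less than $k$ contained in $R$ are considered.

(a) An edge of $x$ lies in more than $\Delta$ squares of $R$.

(b) For some $m$, the square $x$ lies in more than $CD^{m-1}$ obstructions of size $m$.

(c) The square $x$ lies in two different obstructions having at least two common squares.

Condition on $x\in R$. The number of other squares of $R$ at an edge of $x$ is binomial with mean at most $(1+o(1))D$. By Chebyshev's inequality, (a) has probability at most $\delta/3$ when $\Delta$ is large.

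By Lemma 4.1, the expected number of obstructions of size $m$ through $x$ is at most $(12\cdot2^kD)^{m-1}$. By Markov's inequality, (b) has probability at most $\delta/3$ for a suitable $C$ independent of $\Delta$.

Let $F,F'$ be obstructions as in (c). Their intersection is a proper subset of each, so $\dim(F\cap F')\ge|F\cap F'|+2$. The dimension of a set containing $x$ counts the variables at which some member has a star or differs from $x$. It is therefore submodular on such sets, and
$$\dim(F\cup F')\le\dim F+\dim F'-\dim(F\cap F')\le|F\cup F'| .$$
For $u\le2k$, there are $O(n^{u-2})$ sets of $u$ squares which contain $x$ and have dimension at most $u$. Each lies in $R$ with conditional probability at most $p^{u-1}$. Hence (c) has probability $O(1/n)$.

Let $R'$ be the set of squares of $R$ which are not bad. Its expected size is at least $(1-\delta)p|\Omega|$. Regard $R'$ as a 4-uniform hypergraph whose vertices are the edges of the cube. Let $\mathscr H$ consist of the obstructions in $R'$ with sizes from $3$ to $k-1$. Two squares share at most one edge, and the other hypotheses of Theorem 4.4 hold because no square of $R'$ is bad.

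The matching provided by Theorem 4.4 is $k$-sparse. Its expected size is at least
$$\mu=\frac{(1-\delta)\,p|\Omega|}{(1+\delta)^2D}=\left(\frac{1-\delta}{(1+\delta)^2}-o(1)\right)n2^{n-3}.$$
Apply Lemma 4.2, noting that $\log(1/p)=\log n-O(1)$. Since $\delta$ was arbitrary, the claim follows. □

### 4.2. The number of graphoids

With a graphoid $\mathscr M$ we associate a graph $\Gamma$. Its vertices are the $E$ edges of the cube, and every square of $\mathscr M$ is a *link* joining its two upper edges. The *top* of a vertex $(i|S)$ is the set $Si$. Linked vertices have the same top. The links at $(i|S)$ correspond to the elements of
$$J(i|S)=\{j\in S:\ (ij|S\setminus j)\in\mathscr M\}.$$
A link is *simple* if it forms a whole component of $\Gamma$.

**Lemma 4.6.** *A graphoid is determined by any set consisting of one link from each non-trivial component of $\Gamma$. Both lower edges of a simple link are isolated vertices of $\Gamma$.*

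**Proof.** We first show that
$$j\in J(i|S)\implies J(i|S)=\{j\}\cup J(i|S\setminus j). \tag{1}$$
Take $l\in S\setminus j$ and put $L=S\setminus jl$. In the presence of $(ij|Ll)$, each of $(il|Lj)$ and $(il|L)$ is equivalent to $\langle i,jl|L\rangle$. For the first this follows from intersection, and for the second from contraction. This proves (1).

By (1), a link together with the links having smaller tops determines all links at its two ends. Repeating this step recovers its whole component. The first claim follows by induction on the size of the top.

If $(ij|K)$ is simple, then $J(i|Kj)=\{j\}$, and (1) gives $J(i|K)=\emptyset$. Likewise $J(j|K)=\emptyset$. □

A graphoid with many simple links must thus leave some vertices of $\Gamma$ isolated to support them. The best proportion of isolated vertices turns out to be about $1/\ln n$, which explains the logarithm in the next formula.

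We use the Kahn–Lovász inequality (see Ref. [2]): a graph with positive degrees $d_v$ has at most $\prod_v(d_v!)^{1/(2d_v)}$ perfect matchings. The lower bound adapts the residue colouring of Graham and Sloane [9].

**Theorem 4.7.** *The number of graphoids over $n$ variables is*
$$\left((1+o(1))\,\frac{n}{2e^2\ln n}\right)^{n2^{n-2}}.$$

**Proof.** *Lower bound.* Put $q=\lceil\ln n\rceil$. Colour the variables by a map $h:V\to\mathbb Z_q\setminus\{0\}$ whose classes are as equal as possible. Put $h(S)=\sum_{i\in S}h(i)$.

For every $T\subseteq V$, choose a matching on $T$ whose pairs satisfy $h(i)+h(j)=h(T)$. Let $F$ consist of all the resulting squares $(ij|T\setminus ij)$. Every lower edge $(i|S)$ occurring in $F$ has $h(S)=0$, and every upper edge has $h(S)\ne0$. No two squares share an upper edge. By Lemma 2.1, $[F]$ is a graphoid, and different choices give different graphoids.

Let $t$ be the largest even integer not exceeding $n/(2(q-1))-n^{2/3}$. By Hoeffding's inequality, all but a fraction $o(1/\ln n)$ of the sets $T$ contain at least $t$ variables of each colour. For such a $T$, fix $t$ variables of each colour.

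Every colour $c\ne h(T)$ has the non-zero partner $h(T)-c$. Two distinct partner colours can be matched in $t!$ ways, and a colour which is its own partner in $(t-1)!!$ ways. In both cases we get at least $(t/e)^{t/2}$ choices per colour, and at least $q-2$ colours take part. Hence the natural logarithm of the number of graphoids is at least
$$\Big(1-o\big(\tfrac1{\ln n}\big)\Big)2^n(q-2)\frac t2\ln\frac te
=n2^{n-2}\Big(1-\frac{1+o(1)}{\ln n}\Big)\Big(\ln\frac n{2e\ln n}+o(1)\Big).$$
This equals $n2^{n-2}\big(\ln\frac{n}{2e^2\ln n}+o(1)\big)$.

*Upper bound.* Divide the vertices of $\Gamma$ into three sets:

- the set $\Lambda$ of isolated vertices, of size $\varepsilon E$;
- the vertices in components with at least three vertices, $uE$ in number;
- the ends of simple links, $wE$ in number.

There are at most $(E+1)^2$ possible triples $(\varepsilon,u,w)$. For each triple there are at most $\exp(H(\varepsilon,u,w)E)$ partitions, where $H$ is the entropy in natural units. Fix a partition and count the choices in Lemma 4.6.

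There are at most $uE/3$ components with three or more vertices. Their representative links can be specified by marking one end of each and naming its second direction. This gives at most $2^{uE}n^{uE/3}$ choices.

The simple links form a perfect matching of the third set, using only squares with both lower edges in $\Lambda$. Let $\lambda_K$ be the number of $i$ with $(i|K)\in\Lambda$. Then $\lambda_K\le n-|K|$ and $\sum_K\lambda_K=\varepsilon E$. Put $\varepsilon'=\max(\varepsilon,n^{-1/2})$. Treating the sets with $|K|<n/2-n^{2/3}$ separately, we see that the degree sum of the graph of available squares is at most
$$\sum_K\lambda_K^2\le\Big(\frac n2+n^{2/3}\Big)\varepsilon E+n^22^ne^{-2n^{1/3}}\le\Big(\frac12+o(1)\Big)n\varepsilon'E .$$

By Stirling's formula, $(d!)^{1/d}\le d/e+O(\sqrt d)$. Combine this with the Kahn–Lovász inequality, the inequality of arithmetic and geometric means, and concavity of the square root. Since $n\varepsilon'/w\ge\sqrt n$, the number of perfect matchings is at most
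$$\Big((1+o(1))\frac{n\varepsilon'}{2ew}\Big)^{wE/2}.$$
The expression is read as $1$ when $w=0$, and all error terms are uniform in $(\varepsilon,u,w)$.

So the number of graphoids with given $(\varepsilon,u,w)$ is at most $\exp((\Phi+o(1))E)$, where
$$\Phi=H(\varepsilon,u,w)+u\ln2+\frac u3\ln n+\frac w2\ln\frac{n\varepsilon'}{2ew}.$$
It remains to prove that
$$\Phi\le\frac12\ln\frac n{2e^2\ln n}+o(1). \tag{2}$$
Note that $u/3+w/2=1/2-\varepsilon/2-u/6$.

If $\varepsilon+u\ge(\ln n)^{-1/2}$, then $\Phi\le\frac12\ln n-\frac16\sqrt{\ln n}+O(1)$, and (2) follows.

Otherwise $w\ge1-(\ln n)^{-1/2}$ and $H(\varepsilon,u,w)=o(1)$. Since $\varepsilon\ln n=\varepsilon'\ln n-o(1)$, we obtain
$$\Phi\le\frac12\ln\frac n{2e}+\frac12\big(w\ln\varepsilon'-\varepsilon'\ln n\big)+o(1).$$
The bracket is largest at $\varepsilon'=w/\ln n$, where it equals $-\ln\ln n-1+o(1)$. This proves (2). □

**Lemma 4.8.** *For $n\geq2$ there are at most $(e(n-1))^{n2^{n-3}}$ compositional graphoids over $n$ variables.*

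**Proof.** For distinct $j,l\in S$ put $L=S\setminus jl$. By intersection and composition, $j$ and $l$ both belong to $J(i|S)$ iff $(ij|L)$ and $(il|L)$ both belong to the model. Thus the non-simple links with a given top are determined by links with smaller tops. By induction, the model is determined by its simple links.

Fix $i$, and join the subsets $K$ and $Kj$ of $V\setminus i$ whenever $(ij|K)$ is in the model. Any two adjacent sides of a four-cycle $L,Lj,Ljl,Ll$ yield $\langle i,jl|L\rangle$, and hence all four sides. So the same directions occur at any two joined subsets, and every component is a subcube.

The number $|J(i|S)|$ is the height of $S$ in its subcube. In a subcube of dimension $r$, the proportion of points of height one is $r/2^r\le1/2$. Hence at most $E/2$ vertices of $\Gamma$ have degree one, and there are at most $E/4$ simple links. The number of sets of at most $E/4$ squares does not exceed $(4eN/E)^{E/4}$, which is the stated bound. □

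### 4.3. The number of induced models

For comparison we need a bound on the models that really occur. The record used below is essentially a structural imset [16]. Bounds on the related number of rays of the submodular cone are given in Ref. [10].

**Lemma 4.9.** *Let $n\ge2$. At most $2^{6\cdot2^n}$ models over $n$ variables are induced by discrete distributions with finite ranges or by Gaussian distributions. At least $2^{2^{n-2}}$ compositional graphoids are induced both by a positive and by a Gaussian distribution.*

**Proof.** For $x=(ij|K)$, put $u_x=\delta_{Ki}+\delta_{Kj}-\delta_K-\delta_{Kij}$, where the $\delta_S$ are unit vectors indexed by the subsets of $V$. Let $f$ be the vector of entropies of the marginals of a distribution, with differential entropies in the Gaussian case. Then $u_x\cdot f\ge0$, with equality iff $x$ holds.

For an induced model $\mathscr M$, choose a set $B$ of its squares whose vectors form a basis of the span of $\{u_x:x\in\mathscr M\}$. Record the vector $u=\sum_{x\in B}u_x$.

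Suppose that an induced model $\mathscr M'$, with entropy vector $f'$, has the same record. Then $u\cdot f'=0$. By non-negativity, $u_x\cdot f'=0$ for all $x\in B$, and hence for all $x\in\mathscr M$. Thus $\mathscr M\subseteq\mathscr M'$, and equality follows by symmetry.

The record is a difference of two sums of at most $2\cdot2^n$ unit vectors each. So the number of records is at most $\binom{3\cdot2^n}{2^n}^2\le2^{6\cdot2^n}$.

For the lower bound, let $F$ be any set of squares with the directions $1,2$, and let $y\notin F$. If $y$ has another pair of directions, make just that pair dependent. If its directions are $1,2$, start from a dependent pair and add each remaining variable $l$ by Lemma 3.1 with $b=y_l$. In both cases $F$ holds and $y$ fails. The product over all $y\notin F$ induces $[F]$, which is a compositional graphoid by Lemma 2.1. □

The lower bound also confirms the doubly exponential growth of discretely representable compositional graphoids conjectured by Boege [3, Conjecture 5.1].

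### 4.4. Main results

**Theorem 4.10.** *Let $\mathscr R$ be a finite system of rules in the sense of Section 2.3. Suppose that all of them are valid for positive distributions, or that all of them are valid for Gaussian distributions. Then, as $n\to\infty$,*
$$b_n(\mathscr R)\ge\Big(\frac18-o(1)\Big)\,n2^n\log n .$$
*If $\mathscr R$ includes intersection, then $b_n(\mathscr R)\le(1/4+o(1))\,n2^n\log n$. If, in the Gaussian case, it includes intersection and composition, then*
$$b_n(\mathscr R)=\Big(\frac18+o(1)\Big)\,n2^n\log n .$$

**Proof.** Choose $k\ge3$ such that every rule of $\mathscr R$ has at most $k$ letters. By Theorem 3.4, the models $[F]$ with $F$ $k$-sparse are distinct semi-graphoids closed under $\mathscr R$. Lemma 4.5 gives the lower bound. The upper bounds follow from Theorem 4.7 and Lemma 4.8. □

**Consequence 4.11.** *Let $\mathscr R$ be as in Theorem 4.10. Among the semi-graphoids over $n$ variables closed under $\mathscr R$, the proportion induced by a discrete distribution with finite ranges or by a Gaussian distribution is at most $n^{-(1/8-o(1))n2^n}$.*

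**Proof.** Combine Theorem 4.10 with Lemma 4.9. □

The proportion still tends to zero when the rules are allowed to grow slowly with $n$.

**Theorem 4.12.** *Fix the class of positive distributions or the class of Gaussian distributions. Let $\mathscr R_k$ consist of all valid rules with at most $k$ letters. For all sufficiently large $n$ and all $3\le k\le n/2$,*
$$b_n(\mathscr R_k)\ge2^{-k-8}\,n2^n\log n .$$
*In particular, among the semi-graphoids closed under all valid rules with at most $\log n$ letters, the proportion induced in the class tends to zero.*

**Proof.** The inequality follows from Theorem 3.4 and Lemma 4.3. For $k=\lfloor\log n\rfloor$ its right-hand side is at least $2^{n-8}\log n$. Compare this with the bound $6\cdot2^n$ from Lemma 4.9. □

Table 1 collects the results.

**Table 1.** Length of an optimal record of a model over $n$ variables

| Class of models | Number of bits |
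|---|---|
| Chain graph models [18] | at most $n(n-1)$ |
| Models induced by positive, or by Gaussian, distributions | between $2^{n-2}$ and $6\cdot2^n$ |
| Compositional graphoids closed under a fixed finite system valid for Gaussian distributions | $(\frac18+o(1))\,n2^n\log n$ |
| Graphoids closed under a fixed finite system valid for positive distributions | between $(\frac18-o(1))\,n2^n\log n$ and $(\frac14+o(1))\,n2^n\log n$ |
| Graphoids | $n2^{n-2}\big(\log\frac{n}{2e^2\ln n}+o(1)\big)$ |
| Semi-graphoids ($n\geq 3$) | between $n(n-1)2^{n-4}$ and $n(n-1)2^{n-3}$ |

## 5. Conclusions

For positive and for Gaussian distributions, the cost of describing conditional independence by finitely many rules is a factor of order exactly $n\log n$ in the length of the record. The graphoid rules already achieve this order, and no finite system improves it. The reason is that sparse sets of elementary triplets are very numerous (Lemma 4.5), while all their small factors are induced by distributions (Theorem 3.4).

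Three questions remain open. First, for positive distributions we have located the best constant only between $1/8$ and $1/4$. The graphoids constructed in Theorem 4.7 typically contain many squares with a common lower edge, so they are not sparse, and Theorem 3.4 does not apply to them.

Second, our lower bound holds for rules valid for all discrete distributions, but intersection is not such a rule. We do not know whether some finite system of such rules brings the record down to $O(n2^n\log n)$ bits.

Third, the Gaussian results concern rules whose letters may stand for vectors, or equivalently for sets of variables. They do not cover rules valid only for one-dimensional Gaussian variables.
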